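# Rescaling elliptic into polyconvex hyperelasticity – a universal bound and an exact representation for isotropic incompressible materials

Claude

*Autonomous unpublished manuscript*

**Abstract:** This work determines how far rank-one convexity is from polyconvexity for frame-indifferent, isotropic, incompressible materials in three dimensions. For every non-negative, lower semicontinuous, rank-one convex energy $\Psi$ in this class, a polyconvex energy $V$ is constructed with $\sqrt V\le\Psi\le17\sqrt V$ at all volume-preserving deformation gradients. Neither smoothness nor a growth condition is needed, and no such comparison holds for powers of $\Psi$ below the square. If $\Psi$ is smooth and strongly elliptic, an increasing function of $\Psi$ is exactly polyconvex and is generated by a convex function of two variables. Consequently, convex signed singular value neural networks with an increasing output function approximate every finite rank-one convex energy of this class. Explicit examples show that the results fail for compressible materials, and also if polyconvexity is replaced by Ball's sufficient criterion.

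## 1 Introduction

Two stability requirements are common in hyperelastic modeling. Rank-one convexity, or ellipticity, expresses stability against laminates and the reality of wave speeds. Polyconvexity [1] is stronger. It leads to existence theorems and can be built into a model. Anyone who imposes it has to ask how much elliptic material behavior is lost.

Recent work has removed the losses caused by merely sufficient criteria for polyconvexity. Building on Mielke [13], Wiedemann and Peter [17] characterized isotropic polyconvexity through signed singular values. Geuken et al. [8, 9] turned this into neural networks that approximate all isotropic polyconvex energies, and Gammer [7] treats universal approximation for symmetric polyconvexity. Schneider [14] proved that several invariant-based architectures are not universal. These results take the polyconvex class as given, whereas Klein et al. [12] discuss practical limitations of polyconvex modeling itself.

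Passing from rank-one convexity back to polyconvexity is mainly understood in the plane. There the two notions agree for isotropic incompressible energies [10]. They also agree for compact connected isotropic sets [2, 3], with consequences for sublevel sets [16]. In three dimensions, Šilhavý [15] expressed rank-one convexity as a restricted convexity in signed invariants, and DeSimone and Dolzmann [5] computed the hull of a single set of principal stretches. Frame-indifference alone does not even make rank-one convex energies quasiconvex [4].

The starting point here is an observation in [9]. A reduced network, which sees only two symmetric polynomials of the signed singular values, fitted all incompressible examples of that study, but not the compressible ones. These two variables turn out to control the whole class of elliptic incompressible energies. The following is proven for isotropic energies $\Psi$ on $\mathrm{SL}(3)$:

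- If $\Psi\ge0$ is lower semicontinuous and rank-one convex and $r\ge2$, then $V\le\Psi^r\le289\,V$ for some polyconvex $V$ (Theorem 5).
- If $\Psi$ is smooth and strongly elliptic, then $h\circ\Psi$ is polyconvex for some increasing diffeomorphism $h$ (Theorem 9).
- With an increasing output function, both the full and the reduced network of [9] approximate all finite rank-one convex energies (Theorem 10).

Explicit examples further show that

- the threshold $r=2$ is sharp, and the factor $289$ cannot be replaced by one that tends to $1$ as $r\to\infty$,
- no such results hold for Ball's criterion or for compressible materials.

To the author's knowledge, no converse estimate valid for all isotropic elliptic energies on $\mathrm{SL}(3)$ has been published.

Section 2 fixes the setting and collects the geometric tools. Sections 3 and 4 prove the two main theorems, and Section 5 applies them to neural networks. The examples follow in Section 6. One elementary estimate is deferred to the appendix.

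## 2 Mathematical constraints and their parametrization

### 2.1 Rank-one convexity and polyconvexity under incompressibility

Let $\mathrm{SL}(3)=\{F\in\mathbb R^{3\times3}:\det F=1\}$, and let $\lambda_1\ge\lambda_2\ge\lambda_3$ denote the singular values of $F$. An energy $\Psi:\mathrm{SL}(3)\to\mathbb R\cup\{\infty\}$ is called *isotropic* if $\Psi(R_1FR_2)=\Psi(F)$ for all rotations $R_1,R_2$. This includes frame-indifference.

A *rank-one segment* is a path $F_t=F_0+t\,a\otimes b$ in $\mathrm{SL}(3)$ with $t\in[0,1]$ and $a,b\ne0$. The whole line through it lies in $\mathrm{SL}(3)$. The energy is

- *rank-one convex* if it is convex on all these lines,
- *strongly elliptic* if it is $C^2$ and its second derivative along these lines is positive,
- *polyconvex* if it is a convex, lower semicontinuous function of $(F,\operatorname{cof}F)$.

For example, the operator norms $\lambda_1=\|F\|$ and $1/\lambda_3=\|\operatorname{cof}F\|$ are polyconvex.

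Finite rank-one convex energies are continuous. Indeed, they are separately convex in the local coordinates $F\prod_{i=1}^8(I+t_iA_i)$, where the $A_i$ are rank-one matrices forming a basis of the trace-free matrices. They can be smoothed by

$$\Psi^\varepsilon(F)=\int_{\mathrm{SL}(3)}\Psi(AF)\rho_\varepsilon(A)\,\mathrm dA+\varepsilon|F|^2. \tag{1}$$

Here $\mathrm dA$ is Haar measure, $|\cdot|$ is the Frobenius norm, and $\rho_\varepsilon\ge0$ is a mollifier at $I$ that is invariant under conjugation by rotations. If $\Psi$ is isotropic, then $\Psi^\varepsilon$ is smooth, isotropic and strongly elliptic, and $\Psi^\varepsilon\to\Psi$ locally uniformly.

### 2.2 Signed singular values and signed invariants

A vector $\nu$ of signed singular values of $F$ arises from $(\lambda_1,\lambda_2,\lambda_3)$ by a permutation and an even number of sign changes. Put $m(\nu)=(\nu_1,\nu_2,\nu_3,\nu_2\nu_3,\nu_1\nu_3,\nu_1\nu_2)$.

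**Theorem 1 (Signed singular value criterion, [17, Theorem 1.4] and [9, Corollary 2]).** *An isotropic energy $\Psi$ on $\mathrm{SL}(3)$ is polyconvex if and only if $\Psi(\operatorname{diag}\nu)$ is a convex, lower semicontinuous function of $m(\nu)$ for $\nu_1\nu_2\nu_3=1$.*

The points $m(\nu)$ have convex hull $\mathbb R^6$. To see this, take $\nu=(L,\pm L,\pm L^{-2})$, its reciprocals and their permutations. As $L\to\infty$, the quotients $m(\nu)/L^2$ tend to all twelve signed coordinate vectors. In particular, the convex function in Theorem 1 is finite whenever $\Psi$ is.

Up to sign, the input of the reduced network in [9] is

$$\zeta(\nu)=-(\nu_1+\nu_2+\nu_3,\ \nu_2\nu_3+\nu_1\nu_3+\nu_1\nu_2).$$

Each $F$ yields four such points, one for each choice of signs. By Theorem 1,

$$F\mapsto\max_\nu g(\zeta(\nu))\quad\text{is polyconvex for every convex }g:\mathbb R^2\to\mathbb R. \tag{2}$$

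The point with alternating signs is distinguished:

$$z(F)=\zeta(-\lambda_1,\lambda_2,-\lambda_3)=\Big(\lambda_1-\lambda_2+\lambda_3,\ \frac1{\lambda_1}-\frac1{\lambda_2}+\frac1{\lambda_3}\Big).$$

Define the affine functions $\ell_\theta(p,q)=\theta^2p+\theta q-\theta^3-1$. They satisfy

$$\ell_\theta(\zeta(\nu))=-\prod_{i=1}^3(\theta+\nu_i),\qquad \ell_\theta(z(F))=(\lambda_1-\theta)(\lambda_2+\theta)(\theta-\lambda_3). \tag{3}$$

For $\theta>0$ set $D_\theta(F)=\max\{0,\ell_\theta(z(F))\}$. This is positive exactly when $\lambda_3<\theta<\lambda_1$.

**Lemma 2 (Signed invariants).**

(a) *The map $z$ sends $\mathrm{SL}(3)$ onto the convex set $\mathcal C=\{(p,q):p,q>0,\ pq\ge1\}$, and $z(F)$ determines the singular values of $F$.*

(b) *Let $\nu$ be signed singular values of $F$ and $\theta>0$. If $\ell_\theta(\zeta(\nu))\ge0$, then $\ell_\theta(\zeta(\nu))\le\ell_\theta(z(F))$. Hence $D_\theta=\max\{0,\max_\nu\ell_\theta(\zeta(\nu))\}$ is polyconvex.*

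*Proof.* (a) For $(p,q)=z(F)$, both entries are positive and

$$pq-1=(\lambda_1-\lambda_2)(\lambda_2-\lambda_3)(\lambda_1+\lambda_3)\ge0.$$

The singular values are the absolute values of the roots of $x\mapsto\ell_x(p,q)$.

Conversely, $z(I)=(1,1)$. For any other $(p,q)\in\mathcal C$, this cubic equals $-1$ at $0$ and $p+q-2>0$ at $1$. It therefore has roots $\alpha>1>\gamma>0>-\beta$ with $\alpha\beta\gamma=1$. The identity above, applied to $(\alpha,\beta,\gamma)$, gives $\alpha\ge\beta\ge\gamma$.

(b) By (3), two entries of $\nu$ are negative and $\theta$ lies between their absolute values. Thus $\lambda_3\le\theta\le\lambda_1$. According to which entry is positive, the difference $\ell_\theta(z(F))-\ell_\theta(\zeta(\nu))$ equals

$$2\theta(\lambda_1-\lambda_2)(\theta-\lambda_3),\qquad0\qquad\text{or}\qquad2\theta(\lambda_2-\lambda_3)(\lambda_1-\theta). \tag{4}$$

All three are non-negative. Polyconvexity follows from (2). ∎

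### 2.3 Rank-one segments and sublevel sets

Two kinds of rank-one segments are used. The first are parts of the shear lines

$$S_\mu(s)=\begin{pmatrix}\mu^{-1/2}&s&0\\0&\mu^{-1/2}&0\\0&0&\mu\end{pmatrix},\qquad\mu>0,\ s\in\mathbb R.$$

One singular value of $S_\mu(s)$ is $\mu$. The other two have product $1/\mu$ and difference $|s|$. The second kind is a version of Šilhavý's description of rank-one connections by signed invariants [15].

**Lemma 3 (Straight rank-one connections).** *Let $z_0\ne z_1$ in $\mathcal C$ satisfy $\ell_\theta(z_0)=\ell_\theta(z_1)\ge0$ for some $\theta>0$. Then there is a rank-one segment with $z(F_t)=z_t:=(1-t)z_0+tz_1$.*

*Proof.* By symmetry assume $z_0\ne(1,1)$, and write $z_1-z_0=c\,(1,-\theta)$. The monic cubics $\chi_t(x)=-\ell_x(z_t)$ satisfy $\chi_t(x)=\chi_0(x)-tc\,x(x-\theta)$. The roots $\mu_i$ of $\chi_0$ are distinct, with $\mu_2<0<\mu_3\le\theta\le\mu_1$. Checking signs shows $\mu_i(\mu_i-\theta)/\chi_0'(\mu_i)\ge0$ for each $i$. Denote these numbers by $v_i^2$, so that

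$$\frac{x(x-\theta)}{\chi_0(x)}=\sum_i\frac{v_i^2}{x-\mu_i}.$$

The symmetric matrix $M_t=\operatorname{diag}\mu+tc\,v\otimes v$ then has the characteristic polynomial

$$\chi_0(x)\Big(1-tc\sum_i\frac{v_i^2}{x-\mu_i}\Big)=\chi_t(x).$$

Hence $F_t=-M_t$ has determinant $\chi_t(0)=1$, and its singular values are the absolute values of the roots of $\chi_t$. Since $z_t\in\mathcal C$, Lemma 2(a) gives $z(F_t)=z_t$. ∎

Write $F\preceq G$ if $\lambda_1(F)\le\lambda_1(G)$ and $\lambda_3(F)\ge\lambda_3(G)$. Part (a) of the next lemma goes back to [5]. Part (c) is a counterpart of the planar separation results in [2, 3].

**Lemma 4 (Sublevel sets).** *Let $\Psi$ be isotropic, lower semicontinuous, rank-one convex and not constant. Put $K_c=\{\Psi\le c\}$ for $c\in\mathbb R$.*

(a) *$F\preceq G$ implies $\Psi(F)\le\Psi(G)$.*

(b) *Every $K_c$ is compact.*

(c) *If $K_c\ne\emptyset$ and $F\notin K_c$, then $D_\theta(F)>\max_{K_c}D_\theta$ for some $\theta>0$.*

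*Proof.* (a) The function $s\mapsto\Psi(S_\mu(s))$ is even and convex, so it is non-decreasing for $s\ge0$. This proves the claim when $F$ and $G$ share $\lambda_1$ or $\lambda_3$. In general, take any rank-one line through $F$. Its points that are $\preceq G$ form a compact set, whose first and last point each share $\lambda_1$ or $\lambda_3$ with $G$. Convexity along the line gives the claim.

(b) Suppose that $K_c$ is unbounded. Since $\lambda_3\le\lambda_1^{-1/2}$, part (a) gives $\Psi\le c$ everywhere. The convex function $\Psi(S_1(s))$ is then constant. Every $F$ satisfies $I\preceq F\preceq S_1(s)$ for large $s$, so $\Psi$ is constant.

(c) By (a), $K_c$ contains the rotations. Thus $J=[\lambda_3(F),\lambda_1(F)]$ has positive length. For $G\in K_c$, the function

$$a_G(\theta)=\frac{\ell_\theta(z(G))-\ell_\theta(z(F))}{\theta}$$

is affine in $\theta$. If the claim fails, then $\max_{G\in K_c}a_G\ge0$ in the interior of $J$, and by continuity on $J$.

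Let $J_-$ be the set of $\theta\in J$ for which some $a_G$ is non-negative on $[\lambda_3(F),\theta]$. Define $J_+$ likewise with $[\theta,\lambda_1(F)]$. These sets are closed and non-empty, and they cover $J$. They therefore intersect, which yields $G_-,G_+\in K_c$ with $\max\{a_{G_-},a_{G_+}\}\ge0$ on $J$.

If neither function is non-negative on all of $J$, their slopes have opposite signs and they cross in $J$ at a non-negative value. Lemma 3 then connects $z(G_-)$ and $z(G_+)$ by a rank-one segment, which lies in $K_c$. For one point $G$ of this segment, $a_G$ is a non-negative constant.

In every case some $G\in K_c$ has $a_G\ge0$ on $J$. Then $D_\theta(G)>0$ in the interior of $J$, so $F\preceq G$. By (a), $F\in K_c$, a contradiction. ∎

## 3 Universal polyconvex bound for rank-one convex energies

**Theorem 5 (Universal polyconvex bound).** *Let $\Psi:\mathrm{SL}(3)\to[0,\infty]$ be isotropic, lower semicontinuous and rank-one convex. For every $r\ge2$ there is an isotropic polyconvex energy $V$ with*

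$$V\le\Psi^r\le289\,V\qquad\text{on }\mathrm{SL}(3). \tag{5}$$

Thus $V^{1/r}$ approximates $\Psi$ with relative error $O(1/r)$, uniformly over all deformations and all materials. Infinite values, as in the Gent model, are allowed.

Separating $F$ from a single sublevel set is not enough for (5), because the separating function has to stay below $\Psi^r$ at all higher levels. The main task is to bound the growth of the sublevel sets by a constant that does not depend on $\Psi$. Their size is measured by the *test functions*

$$\sqrt{\lambda_1},\qquad1/\sqrt{\lambda_3},\qquad\sqrt{D_\theta}\quad(\theta>0).$$

Each has a polyconvex square. The next lemma says that a fixed fraction of any increase of a test function is available as an initial slope along a rank-one segment.

**Lemma 6 (Rank-one ascent).** *Let $T$ be a test function and $0<T(G_0)<T(G_1)$. There is a rank-one segment with $F_0\preceq G_0$, $F_1\preceq G_1$ and*

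$$T(F_t)\ge T(G_0)+\frac t8\big(T(G_1)-T(G_0)\big)-o(t)\qquad\text{as }t\downarrow0.$$

Appendix A contains the proof.

**Lemma 7 (Growth of sublevel sets).** *Let $\Psi$ be as in Lemma 4, let $T$ be a test function, and put $\tau(c)=\max_{K_c}T$. If $K_{c_0}\ne\emptyset$, $\tau(c_0)>0$ and $c_0<c<c_1$, then*

$$\frac{\tau(c_1)-\tau(c_0)}{c_1-c_0}\le8\,\frac{\tau(c)-\tau(c_0)}{c-c_0}. \tag{6}$$

*Proof.* The function $\delta(s)=\tau(c_1)-\tau(s)$ is non-increasing. If $\delta(c)=0$, the claim is immediate, so assume $\delta>0$ on $[c_0,c]$.

For $s$ in this interval, apply Lemma 6 to maximizers $G_0$ and $G_1$ of $T$ on $K_s$ and $K_{c_1}$. Lemma 4(a) and rank-one convexity give $\Psi(F_t)\le s+t(c_1-s)$. Hence

$$\tau\big(s+t(c_1-s)\big)\ge\tau(s)+\tfrac t8\,\delta(s)-o(t).$$

At every point of differentiability it follows that

$$(-\log\delta)'(s)\ge\frac1{8(c_1-s)}.$$

The increment of a non-decreasing function is at least the integral of its derivative. With $\sigma=(c-c_0)/(c_1-c_0)$, this yields

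$$\delta(c)\le(1-\sigma)^{1/8}\delta(c_0)\le(1-\sigma/8)\,\delta(c_0),$$

which is (6). ∎

*Proof of Theorem 5.* Since $\Psi^{r/2}$ satisfies the same assumptions, it suffices to treat $r=2$. Fix $F$ and $v>0$ with $17v<\Psi(F)$. An isotropic polyconvex $U$ will be constructed with

$$U\le\Psi^2\quad\text{on }\mathrm{SL}(3),\qquad U(F)=v^2. \tag{7}$$

The supremum of $0$ and all these functions then satisfies (5). If $\Psi\ge v$ everywhere, take $U=v^2$. Otherwise $K_v\ne\emptyset$ and $\Psi$ is not constant.

*Step 1: Choice of the test function.* There are a test function $T$ and a level $c_0\in\{v,9v\}$ such that

$$\tau(c_0)>0,\qquad T(F)>\tau(c_0+8v). \tag{8}$$

Indeed, Lemma 4(c) provides $\theta$ with $D_\theta(F)>\max_{K_{17v}}D_\theta$. In particular, $\lambda_3(F)<\theta<\lambda_1(F)$.

If $D_\theta$ is positive somewhere on $K_{9v}$, take $T=\sqrt{D_\theta}$ and $c_0=9v$. Otherwise take $c_0=v$ and distinguish two cases. For $\theta\ge1$, the vanishing of $D_\theta$ forces $\lambda_1\le\theta$ on $K_{9v}$, and $T=\sqrt{\lambda_1}$ works. For $\theta<1$, it forces $\lambda_3\ge\theta$ on $K_{9v}$, and $T=1/\sqrt{\lambda_3}$ works.

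*Step 2: The minorant.* With $\tau_0=\tau(c_0)$ define

$$U(G)=v^2\,\frac{\max\{0,\ T(G)^2-\tau_0^2\}}{T(F)^2-\tau_0^2}.$$

This function is isotropic and polyconvex, and $U(F)=v^2$. It vanishes on $K_{c_0}$. If $c_0<\Psi(G)\le c_0+8v$, then (8) gives $U(G)\le v^2\le\Psi(G)^2$.

Finally, let $c_0+8v<\Psi(G)<\infty$ and put $N=(\Psi(G)-c_0)/v>1$. Lemma 7 with $c=c_0+8v$ and $c_1=\Psi(G)$, together with (8), gives

$$T(G)\le\tau_0+N\big(T(F)-\tau_0\big).$$

Therefore $T(G)^2-\tau_0^2\le N^2\big(T(F)^2-\tau_0^2\big)$, and $U(G)\le N^2v^2\le\Psi(G)^2$. This proves (7). ∎

The theorem also compares laminates with arbitrary microstructures for energies without any convexity. Let $R\Psi$ be the largest rank-one convex function below $\Psi$.

**Corollary 8 (Laminates versus arbitrary microstructures).** *Let $\Psi:\mathrm{SL}(3)\to[0,\infty)$ be continuous and isotropic, and let $\Omega$ be a bounded Lipschitz domain. If $u$ is Lipschitz with $\det\nabla u=1$ almost everywhere and $u(x)=Fx$ on $\partial\Omega$, then*

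$$R\Psi(F)\le\Big(\frac{289}{|\Omega|}\int_\Omega\Psi(\nabla u)^r\,\mathrm dx\Big)^{1/r}\qquad\text{for all }r\ge2.$$

*Proof.* The function $R\Psi$ is isotropic, non-negative and finite, hence continuous. Apply Theorem 5 to it. The averages of $\nabla u$ and $\operatorname{cof}\nabla u$ are $F$ and $\operatorname{cof}F$, so Jensen's inequality for $V$ gives the result. ∎

## 4 Exact rescaling of strongly elliptic energies

**Theorem 9 (Exact polyconvex rescaling).** *Let $\Psi\in C^\infty(\mathrm{SL}(3))$ be isotropic and strongly elliptic, normalized by $\Psi(I)=0$. There are a smooth convex diffeomorphism $h:\mathbb R\to\mathbb R$ with $h(0)=0$, $h'(0)=1$ and a convex function $g:\mathbb R^2\to\mathbb R$ such that*

$$h(\Psi(F))=g(z(F))=\max_\nu g(\zeta(\nu))\qquad\text{for all }F\in\mathrm{SL}(3). \tag{9}$$

*In particular, $h\circ\Psi$ is polyconvex.*

Convexifying a function by rescaling its values is a classical idea [6]. Here ellipticity has to supply the curvature of the level curves, and the tangent planes have to be controlled for all four choices of signs.

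*Proof.* By Glaeser's theorem [11], every smooth symmetric function on $\mathbb R^3$ is a smooth function of the elementary symmetric polynomials. Choose $\eta\in C_c^\infty(0,\infty)$ with $\eta(1)=1$ and apply this to

$$u\mapsto\eta(u_1u_2u_3)\,\Psi\big((u_1u_2u_3)^{-1/6}\operatorname{diag}(\sqrt{u_1},\sqrt{u_2},\sqrt{u_3})\big),$$

extended by zero outside the positive octant. It gives $\Psi=f(|F|^2,|\operatorname{cof}F|^2)$ with $f\in C^\infty(\mathbb R^2)$. The smooth function $w(p,q)=f(p^2+2q,q^2+2p)$ then satisfies $w(\zeta(\nu))=\Psi(\operatorname{diag}\nu)$. Let $\mathcal R\supset\mathcal C$ be the set of all points $\zeta(\nu)$ with $\nu_1\nu_2\nu_3=1$.

*Step 1: Slope and curvature.* At every $z=z(F)$ the following holds:

- $\nabla w(z)$ is a positive multiple of $(\theta,1)$ for some $\theta\in[\lambda_3,\lambda_1]$.
- $\theta>\lambda_3$ if $\lambda_1>\lambda_2$, and $\theta<\lambda_1$ if $\lambda_2>\lambda_3$.
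- The second derivative of $w$ at $z$ in the direction $(1,-\theta)$ is positive.

Along the shears, $\Psi(S_\mu(s))=w(\mu+s,\,1/\mu-\mu s)$. This is an even function of $s$ with positive second derivative. The point $z$ corresponds both to $(\mu,s)=(\lambda_3,\lambda_1-\lambda_2)$ and to $(\mu,s)=(\lambda_1,\lambda_3-\lambda_2)$. Hence

$$w_p-\lambda_3w_q\ge0\ge w_p-\lambda_1w_q,$$

and each inequality is strict if the corresponding $s$ is not zero. For $z\ne(1,1)$ this gives $w_q>0$ and the first two claims.

Still for $z\ne(1,1)$, one has $\ell_\theta(1,1)\le0\le\ell_\theta(z)$, and $\ell_\theta$ is unbounded above on the connected set $\mathcal C\setminus\{z\}$. So it takes the value $\ell_\theta(z)$ at a second point of $\mathcal C$. Lemma 3 and strong ellipticity give the third claim.

At $z=(1,1)$, the function $\Psi(S_1(s))=w(1+s,1-s)=f(3+s^2,3+s^2)$ has second derivative $2(f_1+f_2)>0$ at $s=0$. Since $\nabla w(1,1)=2(f_1+f_2)(1,1)$, all claims hold with $\theta=1$.

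*Step 2: Strict separation.* For $z\in\mathcal C$ and $\zeta\in\mathcal R$ write

$$L=\nabla w(z)\cdot(\zeta-z),\qquad\Delta=w(\zeta)-w(z).$$

Then

$$L\ge0\ \text{ and }\ \zeta\ne z\quad\Longrightarrow\quad\Delta>0. \tag{10}$$

First let $\zeta\in\mathcal C$. By Step 1, the restriction of $w$ to the segment from $z$ to $\zeta$ has positive second derivative wherever its first derivative vanishes. The first derivative starts at $L\ge0$, so it is positive afterwards. Thus $\Delta>0$.

Now let $\zeta=\zeta(\nu)$ be arbitrary and put $z'=z(\operatorname{diag}\nu)$. The condition $L\ge0$ means $\ell_\theta(\zeta)\ge\ell_\theta(z)\ge0$. Lemma 2(b) gives $\ell_\theta(z')\ge\ell_\theta(\zeta)$. If $z'\ne z$, the first case yields $w(\zeta)=w(z')>w(z)$. If $z'=z$, the relevant difference in (4) vanishes. By the second claim of Step 1, this happens only if $\zeta=z$.

*Step 3: Bounded energy levels.* By Lemma 4, $w\ge0$ on $\mathcal R$ and the sets $\mathcal R_n=\mathcal R\cap\{w\le n\}$ are compact. For each integer $n\ge1$ there is $k_n>0$ such that

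$$L\le\frac{e^{k\Delta}-1}{k}\qquad\text{for }k\ge k_n,\ z\in\mathcal C\cap\mathcal R_n,\ \zeta\in\mathcal R_n. \tag{11}$$

Otherwise, take a convergent sequence of violating pairs with $k\to\infty$. Its limit satisfies $\Delta\le0$ and $L\ge0$. By (10), both points converge to the same $z^*\in\mathcal C$.

By Step 1, $\nabla^2w+k\,\nabla w\otimes\nabla w$ is positive definite on a fixed disc around $z^*$ for all large $k$. Thus $e^{kw}$ is convex on this disc. Its tangent inequality is (11), a contradiction.

*Step 4: All energy levels.* Choose $\kappa_n\ge k_n$ so large that $(e^{\kappa_n}-1)/\kappa_n\ge L$ for all pairs in (11) and

$$\frac1{\kappa_n}+ne^{-\kappa_n}\le\frac{1-e^{-k_n}}{k_n}.$$

Take a smooth $\kappa\ge0$ that vanishes on $(-\infty,-2]$ and satisfies $\kappa\ge\kappa_n$ on $[n-2,n]$ for all $n$. Define $h$ by $h''=\kappa h'$, $h(0)=0$ and $h'(0)=1$. The claim is

$$L\le E:=\frac{h(w(\zeta))-h(w(z))}{h'(w(z))}\qquad\text{for all }z\in\mathcal C,\ \zeta\in\mathcal R. \tag{12}$$

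Let $c=\max\{w(z),w(\zeta)\}\in[n-1,n]$. On $[c-1,c]$, the function $h'$ grows at exponential rate at least $\kappa_n$.

- If $|\Delta|\le1$, then $E\ge(e^{\kappa_n\Delta}-1)/\kappa_n\ge L$ by (11).
- If $\Delta>1$, then $E\ge\big(h(c)-h(c-1)\big)/h'(c-1)\ge(e^{\kappa_n}-1)/\kappa_n\ge L$.
- If $\Delta<-1$, then $-E\le h(c)/h'(c)\le1/\kappa_n+ne^{-\kappa_n}$, whereas (11) gives $-L\ge(1-e^{-k_n})/k_n$.

This proves (12). Let $g$ be the supremum of the tangent planes of $h\circ w$ at the points of $\mathcal C$. By (12), $g\le h\circ w$ on $\mathcal R$, with equality on $\mathcal C$. This is (9). The set $\mathcal R$ contains two non-parallel lines coming from the shears, so the convex function $g$ is finite everywhere. Polyconvexity follows from (2). ∎

**Remark 1.** The energies $\Psi$ and $h\circ\Psi$ have the same linearization at $I$, and their deviatoric Cauchy stresses differ by the positive factor $h'(\Psi)$. Ratios of principal stress differences therefore cannot distinguish smooth strongly elliptic materials from polyconvex ones. The minimizers of boundary value problems will in general differ.

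**Remark 2.** In [9] it is asked whether convexity in $\zeta$ is necessary for incompressible polyconvexity. Theorem 9 shows that a modified form, with a rescaling and a maximum over the signs, is already necessary for smooth strongly elliptic energies. The unmodified form is not necessary. Along $\operatorname{diag}(t,1,1/t)$ with $t>1$ one has $z=(s,s)$ with $s=t+1/t-1$, and the polyconvex energy $\lambda_1=t$ is strictly concave in $s$. The same curve and energy are used in [14] for the classical invariants.

## 5 Universal approximation theorem for rank-one convex energies

The inc-CSSV-NN of [9] averages an input convex network over the 24 vectors $m(\nu)$ belonging to $F$. Its reduced version averages over the four points $-\zeta(\nu)$. Two facts from [9, Section 5] are used. Input convex networks approximate finite convex functions uniformly on compact sets. Likewise, inc-CSSV-NNs approximate finite isotropic polyconvex energies uniformly on compact sets.

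**Theorem 10 (Universal approximation of elliptic energies).** *Let $\Psi:\mathrm{SL}(3)\to\mathbb R$ be isotropic and rank-one convex, and let $K\subset\mathrm{SL}(3)$ be compact.*

(a) *For every $k>0$ there is an inc-CSSV-NN $\mathcal N$, positive on $K$, with $|\Psi-k^{-1}\log\mathcal N|\le3/k$ on $K$.*

(b) *For every $\varepsilon>0$ there are a reduced inc-CSSV-NN $\mathcal N$, positive on $K$, and a smooth increasing $\varphi:(0,\infty)\to\mathbb R$ with $|\Psi-\varphi\circ\mathcal N|\le\varepsilon$ on $K$.*

*Proof.* (a) Theorem 5, applied to $e^{k\Psi/2}$ with $r=2$, gives a finite polyconvex $V$ with $|k\Psi-\log(17V)|\le\log17<3$. It is bounded away from zero on $K$. Approximate $17V$ on $K$.

(b) By (1) and a constant shift, it suffices to treat $\Psi$ as in Theorem 9. Let $A_k$ be the average of $e^{kg(\zeta(\nu))}$ over the four choices of signs. By (9),

$$0\le h\circ\Psi-k^{-1}\log A_k\le k^{-1}\log4.$$

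Take $k$ large, put $\varphi(t)=h^{-1}(k^{-1}\log t)$, and approximate the convex function $x\mapsto e^{kg(-x)}$. ∎

The output function in (a) does not depend on the material. The theorem concerns expressiveness only: the composed networks are not elliptic by construction.

## 6 Examples

A *polyconvex combination* for $F$ is a finite convex combination

$$(F,\operatorname{cof}F,\det F)=\sum_jt_j\,(G_j,\operatorname{cof}G_j,\det G_j).$$

Every polyconvex $V$ satisfies $V(F)\le\sum_jt_jV(G_j)$.

### 6.1 Sharpness in the incompressible case

Let $C_r\in[1,\infty]$ be the infimum of the constants that can replace $289$ in (5) for all admissible $\Psi$, now for any $r>0$.

**Proposition 11 (Sharpness).** *One has $C_r=\infty$ for $0<r<2$, and $\inf_rC_r>1$. Moreover, there are smooth, isotropic, strongly elliptic energies that are not polyconvex.*

*Proof.* Using the standard device of gluing to a cone, define

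$$\Psi_0=\begin{cases}\max\{0,\ 1/\lambda_3-2,\ 30(\lambda_1-4)\}&\text{if }\lambda_1\le5,\\30(\lambda_1-4)&\text{if }\lambda_1\ge5.\end{cases}$$

Both expressions are polyconvex. They agree near $\lambda_1=5$ because $1/\lambda_3\le\lambda_1^2$. Convexity along a line is a local property, so $\Psi_0$ is rank-one convex. Furthermore, $0\le\Psi_0\le30\lambda_1$. For $\nu^*=(\sqrt3,\sqrt3,1/3)$ and $F=\operatorname{diag}\nu^*$ one has $\Psi_0(F)=1$.

Let $0<r<2$. The function

$$\Gamma(x)=\inf\Big\{\sum_jt_j\Psi_0(\operatorname{diag}\nu^j)^r:\ x=\sum_jt_jm(\nu^j)\text{ is a convex combination}\Big\}$$

is finite and convex on $\mathbb R^6$. Let $a$ be a supporting affine function at $m(\nu^*)$. Inserting $\nu=(L,\pm L,\pm L^{-2})$ and its permutations into $a(m(\nu))\le(30\lambda_1)^r$ shows that $a$ does not depend on the last three coordinates.

Thus $a$ is an affine function of $\nu$ alone. It is non-positive at $(4,\pm\frac12,\pm\frac12)$, $(-4,\pm\frac12,\mp\frac12)$ and their permutations. Hence it is non-positive on $\{|\nu_1|+|\nu_2|+|\nu_3|\le4\}$, which contains $\nu^*$. So $\Gamma(m(\nu^*))=0$. Every polyconvex $V\le\Psi_0^r$ therefore has $V(F)\le0$, and $C_r=\infty$.

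The case $r=1$ yields a polyconvex combination with $\sum_jt_j\Psi_0(G_j)<\Psi_0(F)$. This strict inequality survives the smoothing (1), which proves the last assertion. Testing the same combination with the energies $1+\eta\Psi_0/r$ gives

$$\liminf_{r\to\infty}C_r\ge\frac{e^{\eta\Psi_0(F)}}{\sum_jt_je^{\eta\Psi_0(G_j)}}>1$$

for small $\eta>0$. Finally, $C_r$ is non-increasing in $r$, because powers with exponent at least one preserve admissibility. ∎

### 6.2 Ball's criterion

The improved Ball criterion [9, Corollary 5] admits permutation-invariant energies that are convex, non-decreasing functions of $m(\lambda)$. Each entry of $m(\lambda)$ is convex in $\log\lambda$, so these energies are convex in $\log\lambda$. This property was established in [18] for Ball-type criteria.

**Proposition 12 (Failure of Ball's criterion after rescaling).** *On no neighborhood of $I$ is the polyconvex energy $D_1$ a pointwise limit of non-decreasing functions of energies that satisfy the improved Ball criterion.*

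*Proof.* Let $G_1$, $G_2$ and $F$ be diagonal with logarithmic stretches $s(4,-2,-2)$, $s(2,2,-4)$ and their mean $s(3,0,-3)$. Every energy $B$ satisfying the criterion obeys $B(F)\le\max\{B(G_1),B(G_2)\}$. This inequality survives non-decreasing rescalings and pointwise limits. However,

$$D_1(G_1)=D_1(G_2)=2(\cosh4s-1)=16s^2+O(s^4),$$

while $D_1(F)=4(\cosh3s-1)=18s^2+O(s^4)$. ∎

### 6.3 The compressible case

On $\{\det F>0\}$, rank-one convexity refers to all rank-one segments in this set, and polyconvex energies may also depend convexly on $\det F$.

**Proposition 13 (Failure for compressible materials).** *There is a non-negative, isotropic, rank-one convex energy on $\{\det F>0\}$ that is not a pointwise limit of non-decreasing functions of polyconvex energies.*

*Proof.* On $\mathbb R^{3\times3}$ define $\Psi_1=\max\{\lambda_1\lambda_2,\,5(\lambda_1-1)\}$ for $\lambda_1\le2$ and $\Psi_1=5(\lambda_1-1)$ for $\lambda_1\ge2$. As in Section 6.1, this function is rank-one convex. So is $\Psi_\varepsilon=\Psi_1+\varepsilon^{-1}\det F$. Identify $\nu$ with $\operatorname{diag}\nu$ and put

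$$Z_\varepsilon=\{(m(\nu),\nu_1\nu_2\nu_3):\ \nu_1\nu_2\nu_3>0,\ \Psi_\varepsilon(\nu)\le16\}.$$

For small $\varepsilon$, the vector $\nu^\varepsilon=(\frac12,\frac12,63\varepsilon)$ has energy exactly $16$. The claim is that its image lies in the interior of the convex hull of $Z_\varepsilon$ for all small $\varepsilon$.

Otherwise, along a sequence $\varepsilon\to0$, there are supporting functions $a_\varepsilon(\nu)+b_\varepsilon\nu_1\nu_2\nu_3/\varepsilon$ that are non-positive on $Z_\varepsilon$ and vanish at $\nu^\varepsilon$. Here $a_\varepsilon$ is affine in $m(\nu)$. Normalize $(a_\varepsilon,b_\varepsilon)$ and pass to a limit $(a,b)\ne0$. Perturbing a zero entry of $\nu$ so that $\nu_1\nu_2\nu_3=\varepsilon d$, and using continuity, gives

$$a(\nu)+b\,d\le0\qquad\text{if }\nu_1\nu_2\nu_3=0,\quad\Psi_1(\nu)<16,\quad0\le d\le16-\Psi_1(\nu).$$

Equality holds at $\nu=(\frac12,\frac12,0)$, $d=63/4$. Near this point $\Psi_1(\nu_1,\nu_2,0)=\nu_1\nu_2$. A bi-affine function with a local maximum is constant, so $a(\nu_1,\nu_2,0)=b(\nu_1\nu_2-16)$.

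Now $\nu=0$, $d=0$ gives $b\ge0$, and $\nu=(4,4,0)$, $d=1$ gives $b\le0$. Hence $b=0$ and $a(0)=0$. On each coordinate plane $a$ then has a local maximum at the origin. It vanishes on all three, so $a=0$, a contradiction.

Slightly increasing the last entry of $\nu^\varepsilon$ therefore yields a polyconvex combination with

$$\Psi_\varepsilon(F)>16\ge\max_j\Psi_\varepsilon(G_j).$$

This is impossible for non-decreasing functions of polyconvex energies and for their pointwise limits. ∎

The last inequality is strict, so it persists after smoothing and adding a small multiple of $|F|^2+1/\det F$. Theorem 9 thus has no compressible analogue. Neither does Theorem 5 with a constant independent of $r$, since it would give $V^{1/r}\to\Psi$.

## 7 Conclusion

For isotropic incompressible materials, the gap between ellipticity and polyconvexity can be closed by changing the scale on which energy is measured. For a smooth strongly elliptic energy, a material-dependent rescaling closes it exactly. For all non-negative, lower semicontinuous, rank-one convex energies at once, squaring closes it up to a universal factor, and no smaller power does. Both statements need incompressibility and the signed singular value criterion rather than Ball's sufficient one.

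The constant $289$ is not claimed to be optimal. It also remains open whether Corollary 8 holds with $r=1$ and some universal constant. By Proposition 11, polyconvex lower bounds alone cannot decide this.

## References

[1] J. M. Ball. Convexity conditions and existence theorems in nonlinear elasticity. *Arch. Ration. Mech. Anal.* 63 (1976), 337–403.

[2] P. Cardaliaguet, R. Tahraoui. Equivalence between rank-one convexity and polyconvexity for isotropic sets of $\mathbb R^{2\times2}$, Parts I and II. *Nonlinear Anal.* 50 (2002).

[3] S. Conti, C. De Lellis, S. Müller, M. Romeo. Polyconvexity equals rank-one convexity for connected isotropic sets in $\mathbb M^{2\times2}$. *C. R. Math. Acad. Sci. Paris* 337 (2003), 233–238.

[4] S. Conti, G. Dolzmann, P. Dondl. A frame-indifferent rank-one convex function in three dimensions which is not quasiconvex. arXiv:2610.31886 (2026).

[5] A. DeSimone, G. Dolzmann. Macroscopic response of nematic elastomers via relaxation of a class of SO(3)-invariant energies. *Arch. Ration. Mech. Anal.* 161 (2002), 181–204.

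[6] W. Fenchel. *Convex Cones, Sets, and Functions.* Lecture notes, Princeton University, 1953.

[7] F. Gammer. Universal neural network approximation of symmetric polyconvex energies and envelopes. arXiv:2610.32598 (2026).

[8] G.-L. Geuken, P. Kurzeja, D. Wiedemann, J. Mosler. A novel neural network for isotropic polyconvex hyperelasticity satisfying the universal approximation theorem. *J. Mech. Phys. Solids* 203 (2025), 106209.

[9] G.-L. Geuken, P. Kurzeja, D. Wiedemann, M. Zlatić, M. Čanađija, J. Mosler. Modeling isotropic polyconvex hyperelasticity by neural networks – sufficient and necessary criteria for compressible and incompressible materials. *J. Mech. Phys. Solids* 216 (2026), 106768. Numbering as in arXiv:2603.27351.

[10] I.-D. Ghiba, R. J. Martin, P. Neff. Rank-one convexity implies polyconvexity in isotropic planar incompressible elasticity. *J. Math. Pures Appl.* 116 (2018), 88–104.

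[11] G. Glaeser. Fonctions composées différentiables. *Ann. of Math.* 77 (1963), 193–209.

[12] D. K. Klein, R. Ortigosa, H. T. Roth, K. A. Kalina, J. Martínez-Frutos, M. Kästner, O. Weeger. On practical limitations in polyconvex neural constitutive modeling. arXiv:2605.31392 (2026).

[13] A. Mielke. Necessary and sufficient conditions for polyconvexity of isotropic functions. *J. Convex Anal.* 12 (2005), 291–314.

[14] M. Schneider. Explicit criteria for non-expressivity in invariant-based polyconvex hyperelasticity. arXiv:2612.14419 (2026).

[15] M. Šilhavý. On isotropic rank 1 convex functions. *Proc. Roy. Soc. Edinburgh Sect. A* 129 (1999), 1081–1105.

[16] J. Voss, I.-D. Ghiba, R. J. Martin, P. Neff. A rank-one convex, non-polyconvex isotropic function on $\mathrm{GL}^+(2)$ with compact connected sublevel sets. arXiv:2009.09690 (2020).

[17] D. Wiedemann, M. A. Peter. Characterization of polyconvex isotropic functions. *Calc. Var. Partial Differential Equations* 65 (2026), 115.

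[18] M. P. Wollner, D. K. Klein, H. Baaser, G. A. Holzapfel, P. Neff. Concurrent enforcement of polyconvexity and true-stress-true-strain monotonicity in incompressible isotropic hyperelasticity: application to neural network constitutive models. *J. Mech. Phys. Solids* 218 (2027), 106814.

## Appendix A Proof of Lemma 6: Rank-one ascent

*The extreme stretches.* Let $T=\sqrt{\lambda_1}$, $a=T(G_0)$ and $b=T(G_1)$, so that $1\le a<b$. Use the part of the shear line $S_{1/a}(s)$, $s\ge0$, that leads from the singular values $(a^2,1/a,1/a)$ to $(ab,1/b,1/a)$. Since $\lambda_3\le\lambda_1^{-1/2}$ on $\mathrm{SL}(3)$, its endpoints satisfy $F_0\preceq G_0$ and $F_1\preceq G_1$.

Along the segment, $\lambda_1-a/\lambda_1$ is affine in $t$ with slope at least $a(b-a)$. Its derivative with respect to $\lambda_1$ at $\lambda_1=a^2$ is at most $2$. Hence $\lambda_1$ has initial slope at least $a(b-a)/2$, and $T$ has initial slope at least $(b-a)/4$.

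The map $F\mapsto\operatorname{cof}F$ is affine on rank-one segments and sends them to rank-one segments. It preserves $\preceq$ and exchanges $\lambda_1$ with $1/\lambda_3$. This settles $T=1/\sqrt{\lambda_3}$.

*The function $T=\sqrt{D_\theta}$.* Put $T_i=T(G_i)$. Write the ordered singular values of $G_0$ and $G_1$ as

$$(\alpha,\beta,\gamma)\qquad\text{and}\qquad(\alpha X,\ \beta Y/X,\ \gamma/Y).$$

Then $\gamma<\theta<\alpha$. The difference $\ell_s(z(G_1))-\ell_s(z(G_0))$ is positive at $s=\theta$.

Suppose first that it vanishes for some $s\in[\gamma,\alpha]$. Lemma 3 then gives a rank-one segment between the two sets of singular values on which $D_\theta$ is affine. The initial slope of $T$ is $(T_1^2-T_0^2)/(2T_0)\ge T_1-T_0$.

Otherwise $\ell_s(z(G_1))>0$ for $s=\gamma$ and $s=\alpha$, which means $X,Y>1$. Set

$$x=\min\{X,\beta Y/\gamma\},\qquad y=\min\{Y,\alpha X/\beta\},$$

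$$\omega=\frac\theta{\beta+\theta},\qquad\omega'=\frac\beta{\beta+\theta},\qquad P=\frac\alpha{\alpha-\theta},\qquad Q=\frac\theta{\theta-\gamma}.$$

Consider the two shears from $(\alpha,\beta,\gamma)$ to $(\alpha x,\beta/x,\gamma)$ and to $(\alpha,\beta y,\gamma/y)$. Both endpoints are $\preceq G_1$. Let $\sigma\ge\sigma'$ be the two varying singular values. Their product is constant and their difference is affine in $t$. By Lemma 2(b), $D_\theta$ is bounded below along the respective shear by

$$(\sigma-\theta)(\sigma'+\theta)(\theta-\gamma)\qquad\text{and}\qquad(\alpha-\theta)(\sigma+\theta)(\theta-\sigma').$$

Both expressions are affine in $t$ and start at $T_0^2$. Their slopes are at least $T_0^2\,\omega P(x-1)$ and $T_0^2\,\omega'Q(y-1)$. One of the shears therefore satisfies

$$T(F_t)\ge T_0\sqrt{1+\rho t},\qquad\rho=\max\{\omega P(x-1),\ \omega'Q(y-1)\}.$$

It remains to prove $T_1\le(1+4\rho)T_0$, for then $T_0\rho/2\ge(T_1-T_0)/8$.

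By (3),

$$\frac{T_1^2}{T_0^2}=\big(1+P(X-1)\big)\big(1+Q(Y-1)\big)\Big(\frac\omega Y+\frac{\omega'}X\Big)=(\omega+A)(1+B)+(\omega'+A')(1+B'),$$

where

$$A=\omega P(X-1),\quad B=(Q-1)\Big(1-\frac1Y\Big),\quad A'=\omega'Q(Y-1),\quad B'=(P-1)\Big(1-\frac1X\Big).$$

From $\gamma\le\beta$ and $\gamma\le\theta$ one gets $\gamma(\beta+\theta)\le2\beta\theta$. Hence

$$\gamma/\beta\le2\omega,\qquad Q-1=Q\gamma/\theta\le2\omega'Q. \tag{13}$$

The ordering $\alpha X\ge\beta Y/X$ gives $(\alpha X/\beta)^2\ge Y$, so $y^2\ge Y$. Thus $1-1/Y\le2(y-1)$, and (13) yields $B\le4\rho$.

If $x=X$, then $A\le\rho$ and $AB\le4\rho^2$.

If $x=\beta Y/\gamma<X$, then $Y\le x<X$ and so $y=Y$. The ordering $\beta Y/X\ge\gamma/Y$ reads $X\le xY$. Therefore

$$\frac{X-1}Y\le x-\frac1x\le2(x-1),$$

which gives $A\le2\rho Y$. By (13) and $P\ge1$, one has $Y-1\le(\gamma/\beta)(x-1)\le2\rho$. It follows that

$$A\le2\rho+4\rho^2,\qquad AB\le2\rho\,(Q-1)(Y-1)\le4\rho^2.$$

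In both cases,

$$(\omega+A)(1+B)\le\omega(1+4\rho)+2\rho+8\rho^2.$$

The substitution $(\alpha,\beta,\gamma,\theta,X,Y)\mapsto(1/\gamma,1/\beta,1/\alpha,1/\theta,Y,X)$ preserves all assumptions. It exchanges $x$ with $y$, $P$ with $Q$, and primed with unprimed quantities, and it fixes $\rho$. So the same bound holds for the primed term. Since $\omega+\omega'=1$, adding the two gives

$$T_1^2/T_0^2\le1+8\rho+16\rho^2=(1+4\rho)^2.\qquad∎$$
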